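\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Derivation of Latency and Peak Age of Information in Two-Path Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiariotti, Soret, and Popovski derived the steady-state distributions of the latency and the Peak Age of Information (PAoI) for periodic frames sent over two independent, stable, first-come first-served queues with exponential service and independent erasures. They considered alternating, replicated, split, and coded transmission. We give a short, self-contained derivation for all four schemes. It rests on the system time of a single packet and one identity between indicator functions, and it needs neither the queue lengths nor an enumeration of arrival orders. The same identity gives the exact PAoI of the alternating scheme with erasures, for which their preprint has an approximation. We also show that this approximation is not a stochastic lower bound, and we correct two formulas of the preprint for replicated and low-quality coded frames with erasures.
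\end{abstract}

\section{Introduction}

A wireless virtual reality headset needs a steady supply of recent frames, and a second radio link can help when the first one is slow or loses a packet. The sender can use the links in turn, copy each frame onto both, cut each frame in half, or encode it into two descriptions that can be decoded separately.

Two metrics are used to compare these choices. The latency is the time from the generation of a frame to its decoding. The Age of Information (AoI)~\cite{kaul} is the age of the frame on display, and the Peak AoI (PAoI) is its value just before the display changes.

Chiariotti, Soret, and Popovski~\cite{csp} model each link as a stable $D/M/1$ queue with independent erasures. Their main result is the steady-state distribution of both metrics under the four schemes. To obtain it, they condition on the two queue lengths, separate four cases, and sum double series of Erlang densities. For the alternating scheme with erasures, packets can arrive in arbitrarily many orders, and they use an approximation.

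In this work, we derive the distributions in the same model by attaching each peak to the frame that \emph{leaves} the display. A frame is replaced at a given time if the first newer packet arrives then, unless the frame itself has not yet been received. This is a difference of two events, each of which factors over the paths. Each factor involves only the first packet that survives erasure after a given point. We therefore never need the joint law of successive system times, and erasures require no separate argument.

Theorems~\ref{th:alt} and~\ref{th:sync} recover all the error-free distributions of~\cite{csp}, as well as those for split and high-quality coded frames with erasures. Three statements of~\cite{csp} about erasures do not hold as printed: the latency and the PAoI of replicated (or low-quality) frames, and the lower bound for the alternating scheme, read in the stochastic order. We prove the exact distribution in each of these cases.

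Sec.~\ref{sec:rel} reviews earlier work, and Sec.~\ref{sec:model} sets up the model. The alternating scheme is analyzed in Sec.~\ref{sec:alt}, and the other three in Sec.~\ref{sec:sync}. Sec.~\ref{sec:cmp} compares the formulas with those of~\cite{csp}, and Sec.~\ref{sec:concl} concludes.

\section{Related work}\label{sec:rel}

\subsection{Multipath communications}

The authors of~\cite{csp} returned to the two-path system in a journal article~\cite{csp2}. We could not consult its text, and it may amend some of the formulas discussed here. All our comparisons refer to the June 2021 preprint. Their later work~\cite{csp3} treats $N$ synchronized paths. For infinite buffers, it shortens the latency calculation by summing the Erlang series on each path before combining the paths. It also points out that reordering makes the in-order PAoI formula inexact for replication. Wegener \emph{et al.}~\cite{wegener} compute the average AoI of similar schemes with fixed transmission times.

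\subsection{Queuing models}

The exponential system time of the $D/M/1$ queue is classical, and we verify it from Lindley's recursion~\cite{lindley}. Parallel queues with common deterministic arrivals were studied by Pinotsi and Zazanis~\cite{pz}. We claim no novelty for these facts, or for the latency formulas that follow from them.

\subsection{Age of Information}

Our argument builds on three known ideas. Champati \emph{et al.}~\cite{champati} express the age under periodic arrivals through the departure time of one tagged packet. Fidler \emph{et al.}~\cite{fidler} prove and use an earlier observation that the age of a parallel system is the minimum of the ages of its paths, so that its tail is a product when the paths are independent. Inoue \emph{et al.}~\cite{inoue} relate the AoI distribution to the difference between the delay and PAoI distributions, and the subtraction in Lemma~\ref{lem:peak} is in the same spirit. Our contribution is to apply these ideas directly to an individual peak, in the presence of both erasures and overtaking.

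\section{System model}\label{sec:model}

Frame $i\in\mathbb Z$ is generated at time $i\tau$. Each path $j\in\{1,2\}$ is a First Come First Serve (FCFS) queue with an infinite buffer. It is given one packet every $h$ time units, and its service times are exponential with rate $\nu_j$. After service, a packet is erased with probability $\eps_j\in[0,1)$ and delivered otherwise. All service times and erasures are independent. We assume that $\nu_jh>1$ for both paths and that the system is in steady state. Throughout, $k$ denotes the path other than $j$.

Let $\mu_j$ be the service rate for a full frame. The schemes of~\cite{csp} fall into two groups.
\begin{itemize}
\item In \emph{alternating} transmission, odd frames take path 1 and even frames take path 2. Here $h=2\tau$ and $\nu_j=\mu_j$.
\item In \emph{synchronized} transmission, each frame puts one packet on each path. Here $h=\tau$ and $\nu_j=2\eta\mu_j$, where $\eta\in[1/2,1]$ is the coding rate. Under the \emph{minimum rule}, a frame is decoded when its first packet is delivered. This describes replication ($\eta=1/2$) and the low-quality version of a coded frame. Under the \emph{maximum rule}, both packets are needed. This describes splitting ($\eta=1$) and the high-quality version.
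\end{itemize}

Latency distributions are conditioned on the frame being decoded. A frame is \emph{relevant} if it is decoded before every newer frame. The display changes exactly when a relevant frame is decoded, and the age of the outgoing frame at that instant is a \emph{peak}. We assign the peak to the outgoing frame, and say that it is \emph{ended by path $j$} if that path delivered the packet that caused the change.

Consider the frames generated in one period of length $h$. Let $w_j(\delta)\,d\delta$ be the expected number of their peaks that lie in $d\delta$ and are ended by path $j$. The PAoI $\Delta$ is the height of a typical peak, so its density is $w_1+w_2$, normalized. By the ergodic theorem, this is also the long-run empirical distribution of the peaks.

Let $\sigma_j$ be the unique root in $(0,1)$ of $x=e^{\nu_jh(x-1)}$, and set $a_j=\nu_j(1-\sigma_j)$, so that $\sigma_j=e^{-a_jh}$. With $u$ the unit step, define
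\begin{equation}\label{eq:g}
f_j(t)=a_je^{-a_jt}u(t),\qquad
g_j(t)=(1-\eps_j)\sum_{n\ge0}\eps_j^n f_j(t-nh),\qquad
G_j(t)=\int_t^\infty g_j(s)\,ds .
\end{equation}
For each $t$, the sum has finitely many nonzero terms. Without erasures, $g_j=f_j$ and $G_j(t)=e^{-a_j\max(t,0)}$.

\section{Analysis: Alternating transmission}\label{sec:alt}

We state the three lemmas of this section so that they also apply in Sec.~\ref{sec:sync}. Since arrivals are deterministic, each path is driven only by its own service times and erasures. The two paths are therefore independent.

\begin{lemma}\label{lem:path}
Fix a packet on path $j$, under any scheme. Its system time has density $f_j$. The time from its generation until path $j$ first delivers this packet or a later one has density $g_j$.
\end{lemma}

\begin{proof}
We drop the index $j$. Successive system times satisfy $T_{n+1}=(T_n-h)^++S_{n+1}$, where $S_{n+1}$ is the new service time. If $T_n$ is exponential with rate $a$, then $(T_n-h)^+$ is zero with probability $1-\sigma$, and is otherwise exponential with rate $a$. Since $a=\nu(1-\sigma)$, the Laplace transform of $T_{n+1}$ is
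\[
\Big(1-\sigma+\frac{\sigma a}{a+s}\Big)\frac{\nu}{\nu+s}
=\frac{(1-\sigma)(\nu+s)}{a+s}\cdot\frac{\nu}{\nu+s}=\frac{a}{a+s}.
\]
Thus $f$ is stationary. It is the only stationary law: two runs with the same service times coincide once the more loaded one has emptied, and this happens almost surely because $1/\nu<h$.

By FCFS, the first packet to be delivered is the first one that is not erased. It comes $n$ places after the fixed packet with probability $(1-\eps)\eps^n$, independently of the service times. Its delivery time is then $nh$ plus its system time, which gives $g$.
\end{proof}

We next find how often each path changes the display.

\begin{lemma}\label{lem:rate}
Under alternating transmission or the minimum rule, a packet on path $j$ changes the display with probability
\begin{equation}\label{eq:r}
r_j=(1-\eps_j)\left[1-\frac{a_k}{a_1+a_2}\cdot\frac{(1-\eps_k)\,e^{-a_j(h-\tau)}}{1-\eps_k\sigma_j}\right].
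\end{equation}
Moreover, $\int w_j=r_j$.
\end{lemma}

\begin{proof}
The packet must escape erasure, and it must arrive before path $k$ delivers the same frame or a newer one. The first such delivery on path $k$ is of a packet generated $s=h-\tau+nh$ later, with probability $(1-\eps_k)\eps_k^n$. That packet wins the race with probability $e^{-a_js}a_k/(a_1+a_2)$, as the two system times are independent exponentials. Summing over $n$ gives~\eqref{eq:r}.

Among the frames of $N$ consecutive periods, count those that enter the display through path $j$, and those whose peak is ended by path $j$. The counts differ by at most one. Their means are $Nr_j$ and $N\int w_j$, and we let $N\to\infty$.
\end{proof}

For the peak itself, fix a frame $m$ and measure time from its generation. Let
\begin{itemize}
\item $X_j$ be the first time that path $j$ delivers a frame newer than $m$;
\item $Y_j\le X_j$ be the first time that path $j$ delivers frame $m$ or a newer one;
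\item $A_j$ be the event that path $j$ never delivers frame $m$.
\end{itemize}
Thus $\PP(A_j)=\eps_j$ if path $j$ carries frame $m$, and $\PP(A_j)=1$ otherwise.

\begin{lemma}\label{lem:peak}
Under alternating transmission or the minimum rule, the contribution of frame $m$ to $w_j(\delta)$ is
\begin{equation}\label{eq:peak}
p_{X_j}(\delta)\,\big[\PP(X_k>\delta)-\PP(A_j)\,\PP(Y_k>\delta)\big],
\end{equation}
where $p_{X_j}$ is the density of $X_j$.
\end{lemma}

\begin{proof}
Ties between the paths have probability zero. The first frame newer than $m$ arrives through path $j$ if and only if $X_j<X_k$. In that case, frame $m$ has a peak, of height $X_j$, unless neither path has delivered it by time $X_j$. For path $j$, this failure is the event $A_j$, by FCFS. For path $k$, it is the event $X_j<Y_k$, which already implies $X_j<X_k$. Hence
\[
\ind\{\text{frame $m$ has a peak ended by path $j$}\}
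=\ind\{X_j<X_k\}-\ind_{A_j}\ind\{X_j<Y_k\}.
\]
The time $X_j$ does not depend on whether frame $m$ is erased, so $A_j$, $X_j$, and the pair $(X_k,Y_k)$ are independent. Conditioning on $X_j=\delta$ gives~\eqref{eq:peak}.
\end{proof}

\begin{theorem}\label{th:alt}
Consider alternating transmission in the model of Sec.~\ref{sec:model}.
\begin{enumerate}
\item[(a)] The latency on path $j$ has density $f_j$. The latency of a typical decoded frame has density $[(1-\eps_1)f_1+(1-\eps_2)f_2]/(2-\eps_1-\eps_2)$.
\item[(b)] A peak ended by path $j$ has density $w_j/r_j$, and the PAoI has density $(w_1+w_2)/(r_1+r_2)$, where $r_j$ is given by~\eqref{eq:r} and
\begin{equation}\label{eq:walt}
w_j(\delta)=g_j(\delta-\tau)\big[G_k(\delta-2\tau)-G_k(\delta)\big]
+(1-\eps_j)\,g_j(\delta-2\tau)\,G_k(\delta-\tau).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:path}, since erasures are independent of system times.

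For (b), a period contains one frame on each path. We apply Lemma~\ref{lem:peak} to both, and read the distributions from Lemma~\ref{lem:path}. If frame $m$ is on path $k$, then $\PP(A_j)=1$, the density of $X_j$ is $g_j(\delta-\tau)$, and the tails of $X_k$ and $Y_k$ are $G_k(\delta-2\tau)$ and $G_k(\delta)$. This gives the first term of~\eqref{eq:walt}. If it is on path $j$, then $\PP(A_j)=\eps_j$, the density of $X_j$ is $g_j(\delta-2\tau)$, and $X_k=Y_k$ has tail $G_k(\delta-\tau)$. This gives the second term. Lemma~\ref{lem:rate} supplies the normalization.
\end{proof}

\section{Analysis: Synchronized transmission}\label{sec:sync}

A frame is decoded with probability $p_s=1-\eps_1\eps_2$ under the minimum rule, and with probability $p_s=(1-\eps_1)(1-\eps_2)$ under the maximum rule. As in~\cite{csp}, we write
\[
\phi_{1,2}=\frac{(1-\eps_1)(1-\eps_2)}{1-\eps_1\eps_2},\qquad
\phi_j=\frac{(1-\eps_j)\eps_k}{1-\eps_1\eps_2}.
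\]

\begin{theorem}\label{th:sync}
Consider synchronized transmission in the model of Sec.~\ref{sec:model}.
\begin{enumerate}
\item[(a)] Under the minimum rule, the latency has density
\begin{equation}\label{eq:min}
p_T(t)=\phi_{1,2}(a_1+a_2)e^{-(a_1+a_2)t}u(t)+\phi_1f_1(t)+\phi_2f_2(t).
\end{equation}
\item[(b)] Under the maximum rule, the latency has distribution function $(1-e^{-a_1t})(1-e^{-a_2t})u(t)$.
\item[(c)] Under the maximum rule, and under the minimum rule when $\eps_1=\eps_2=0$, the PAoI has density
\begin{equation}\label{eq:inorder}
p_s\sum_{n\ge0}(1-p_s)^n\,p_T\big(\delta-(n+1)\tau\big),
\end{equation}
where $p_T$ is the latency density for that rule.
\item[(d)] Under the minimum rule with any $\eps_1,\eps_2\in[0,1)$, the PAoI has density $(w_1+w_2)/(r_1+r_2)$, where $r_j$ is given by~\eqref{eq:r} and
\begin{equation}\label{eq:wmin}
w_j(\delta)=g_j(\delta-\tau)\big[G_k(\delta-\tau)-\eps_jG_k(\delta)\big].
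\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path}, the two system times of a frame are independent exponentials with rates $a_1$ and $a_2$, and they are independent of the erasures. Under the minimum rule, a decoded frame has both packets delivered with probability $\phi_{1,2}$, and only the one on path $j$ with probability $\phi_j$. The latency is the smaller system time in the first case and the system time on path $j$ in the second, which gives (a). Taking the larger system time gives (b).

For (c), we use the argument of~\cite{csp}. In both cases, the decoding times are taken from the maximum or the minimum of two increasing sequences, so frames are decoded in order. A decoded frame is then replaced by the next one that is not lost. This frame is generated $(n+1)\tau$ later with probability $p_s(1-p_s)^n$, and its latency has density $p_T$ for every $n$.

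For (d), a period contains one frame. In Lemma~\ref{lem:peak}, we have $\PP(A_j)=\eps_j$, the density of $X_j$ is $g_j(\delta-\tau)$, and the tails of $X_k$ and $Y_k$ are $G_k(\delta-\tau)$ and $G_k(\delta)$. Lemma~\ref{lem:rate} supplies the normalization.
\end{proof}

\section{Comparison with the original formulas}\label{sec:cmp}

The proofs are now complete. This section only matches the results with those of~\cite{csp}.

\subsection{System time}

Theorem~\ref{th:alt}(a) and Theorem~\ref{th:sync}(a) without erasures, and Theorem~\ref{th:sync}(b) in general, are the latency distributions of~\cite{csp}. For the minimum rule with erasures, the density printed there is~\eqref{eq:min} with each term $\phi_jf_j$ multiplied by $1-\sigma_k$. Its total mass is $1-\phi_1\sigma_2-\phi_2\sigma_1$, so these factors must be removed.

\subsection{Peak Age of Information}

\emph{Alternating transmission without erasures.} Here~\eqref{eq:r} is the relevance probability $p_{r,j}$ of~\cite{csp}. The function~\eqref{eq:walt} vanishes for $\delta<\tau$, and otherwise
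\[
w_j(\delta)=f_j(\delta-\tau)\times
\begin{cases}
1-e^{-a_k\delta},&\tau<\delta<2\tau,\\
e^{a_j\tau}e^{-a_k(\delta-\tau)}+(1-\sigma_k)e^{-a_k(\delta-2\tau)},&\delta>2\tau.
\end{cases}
\]
This is the function $p_{r,j}\,p_{\Delta,j}$ of~\cite{csp}. Indeed, since $\sigma_k=e^{-2\mu_k(1-\sigma_k)\tau}$, the last two terms printed there simplify to
\[
(1-\sigma_k)e^{-\mu_k(\delta-2\tau)}
+\frac{1-\sigma_k}{\sigma_k}e^{-\mu_k\delta}\big(e^{\mu_k\sigma_k\delta}-e^{2\mu_k\sigma_k\tau}\big)
=(1-\sigma_k)e^{-a_k(\delta-2\tau)} .
\]

\emph{Alternating transmission with erasures.} The expression in~\cite{csp} neglects deep reordering and is presented as a lower bound on the age. On $(\tau,2\tau)$, both that expression and the exact density of Theorem~\ref{th:alt} have the numerator
\[
(1-\eps_1)(1-\eps_2)\sum_{j=1}^2 f_j(\delta-\tau)\big(1-e^{-a_k\delta}\big).
\]
The denominator in~\cite{csp} is $r_1+r_2$ with the divisors $1-\eps_k\sigma_j$ deleted from~\eqref{eq:r}. It is strictly larger than $r_1+r_2$ whenever $\eps_1+\eps_2>0$. The event $\Delta\le2\tau$ is then more likely than the expression predicts, so the expression is not a lower bound in the stochastic order. Theorem~\ref{th:alt}(b) replaces it with the exact distribution.

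\emph{Synchronized transmission.} Formula~\eqref{eq:inorder} is the one in~\cite{csp}, where it is also applied to the minimum rule with erasures. In that case, a frame erased on the faster path can be overtaken by the next frame, as noted in~\cite{csp3}, and the formula can fail. For example, take $\eps_1=\eps_2=1/2$ and $\nu_1\tau=\nu_2\tau=2\ln2$, so that $\sigma_j=1/2$ and $a_1=a_2=a$. Then $G_k(\tau)=3/4$, $w_j(\tau^+)=5a/16$, and $r_j=1/3$. The exact density at $\tau^+$ is therefore $15a/16$. Formula~\eqref{eq:inorder} gives $a$ with the latency~\eqref{eq:min}, and $3a/4$ with the latency printed in~\cite{csp}. Theorem~\ref{th:sync}(d) gives the correct distribution.

\section{Conclusions and future work}\label{sec:concl}

For two independent, stable $D/M/1$ paths with independent erasures, the latency and PAoI distributions of all four schemes follow from the system time of one packet. Overtaking is accounted for by the single subtraction in Lemma~\ref{lem:peak}, with or without erasures.

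That lemma uses FCFS service and independence, but not the exponential form of the service times, so it may be useful for more realistic link models. Schedulers that react to the queue lengths make the paths dependent and would need a different argument.

\end{document}
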